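\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Best Arm Identification in Spectral Bandits\\ with a Tight Smoothness Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandit models whose means have smoothness at most $R$ on a graph, and ask how much easier it is to identify a best arm when $R$ is equal, or very close, to the true smoothness. The learner can then exclude a hidden good arm by checking that the rest of the signal has used up the budget $R$. We give a formula for the sample complexity that includes this effect. It holds on every connected weighted graph, up to universal constants multiplying the result and the unused budget. For a smooth signal on a periodic grid with $K$ arms in dimension $d\ge2$, overestimating the smoothness by any fixed factor makes the complexity linear in $K$. With the exact value, it has order $\log^2K$ for $d=2$, $K^{2/3}$ for $d=3$ and $K$ for $d=4$, and it is equivalent to the unconstrained complexity for $d\ge5$. In dimensions two and three we find the leading constant, the critical amount of slack, and the limiting allocation, which is proportional to the absolute Laplacian of the signal. For $\eps$-best arm identification, we give a strategy that attains this constant at every fixed risk.
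\end{abstract}

\section{Introduction}

A learner faces $K$ arms, which are the vertices of a known graph with weights $w_{a,b}\ge0$ and Laplacian $\cL$. Pulling arm $a$ returns a noisy observation of its mean $\mu_a$. The signal $\mu$ is only known to lie in
\[
\cM_R\triangleq\{\lambda\in\R^K:S(\lambda)\le R\},\qquad
S(\lambda)\triangleq\ip{\lambda}{\cL\lambda}=\sum_{\{a,b\}}w_{a,b}(\lambda_a-\lambda_b)^2 .
\]
Given a tolerance $\eps\ge0$, we call an arm $o$ \emph{wrong} for $\lambda$ if $\max_a\lambda_a>\lambda_o+\eps$. A strategy pulls arms sequentially, stops at an almost surely finite time $\tau$, and recommends an arm. It is \emph{$\delta$-correct} if, under every signal of $\cM_R$, this arm is wrong with probability at most $\delta$.

This problem was introduced by Koc\'ak and Garivier \cite{KG20} for $\eps=0$, and extended to $\eps>0$ in \cite{KG21}. It combines spectral bandits \cite{Valko14} with the theory of \cite{GK16,DK19}, in which the optimal $\E_\mu[\tau]$ behaves like $T_R^*(\mu)\log(1/\delta)$ as $\delta\to0$. The \emph{characteristic time} $T_R^*(\mu)$ is defined by a max-min problem, which these authors solve numerically. In their three-armed experiment \cite[Figure 1]{KG20}, it drops markedly as $R$ decreases to the true smoothness $S(\mu)$. We ask what causes this drop, and how large it is on a large graph.

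Existing explicit bounds do not cover this regime. The closest are those of Thaker et al.\ \cite{Thaker22}, who bound the sample complexity through gaps and effective resistances and prove near-optimality for a particular class of problems. Their guarantee depends on the size of $R$ and does not use the \emph{slack} $R-S(\mu)$. For linear bandits, Degenne et al.\ \cite{DMSV20} observe that a norm constraint reduces the characteristic time, which again has no explicit expression. Instance-dependent lower bounds for kernel bandits \cite{SJ22} and for certified Lipschitz optimization \cite{BCG21} add a bump to the signal, and assume enough slack to accommodate it. The case of an exactly known Lipschitz constant is briefly discussed in \cite{BCG21}, without noise; see \cite{Zhao26} for recent results on noisy Lipschitz optimization. Finally, Laplacian regularization is known to degenerate on large graphs of dimension $d\ge2$, because narrow spikes have negligible smoothness cost \cite{NSZ09}. We will see that a tight constraint moves this critical dimension from two to four.

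\subsection{Our Contributions}

\paragraph{Contribution 1:} a two-sided formula for $T_R^*(\mu)$, valid for every connected graph, every signal and every $R\ge S(\mu)$ (Theorem~\ref{thm:general}). It has no logarithmic factor and does not rescale $R$. It balances the cost of verifying that most of the budget is spent against the cost of exploring the graph at the resolution allowed by the remainder.

\paragraph{Contribution 2:} the asymptotics of $T_R^*(\mu)$ for smooth signals on grids (Theorem~\ref{thm:grid}). The orders of growth are as follows, where $T_\infty^*$ is the characteristic time without constraint.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $d=2$ & $d=3$ & $d=4$ & $d\ge5$\\
\midrule
$R=(1+c)S(\mu)$, $c>0$ fixed & $K$ & $K$ & $K$ & $\sim T^*_\infty$\\
$R=S(\mu)$ & $\log^2K$ & $K^{2/3}$ & $K$ & $\sim T^*_\infty$\\
\bottomrule
\end{tabular}
\end{center}
For $d\in\{2,3\}$ we also obtain the leading constant, the optimal proportions, and the slack at which the second line ceases to apply.

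\paragraph{Contribution 3:} for $d\in\{2,3\}$ and $\eps>0$, a strategy that is $\delta$-correct on all of $\cM_R$ and optimal to first order on smooth signals as $K\to\infty$, uniformly in $\delta\le1/2$ (Theorem~\ref{thm:algo}). The gain is therefore available at ordinary risk levels.

\subsection{Assumptions}
Rewards are Gaussian with variance $1$, the graph is connected, and $S(\mu)\le R$. We fix a best arm $a^*$, with mean $\mu_*$. When $\eps=0$, we only consider signals whose best arm is unique. The \emph{gaps} are $\Delta_a\triangleq\mu_*-\mu_a+\eps$. The \emph{effective resistance} $r(a,b)$ is the smallest number such that
\begin{equation}\label{eq:res}
(h_a-h_b)^2\le r(a,b)\,S(h)\qquad\text{for all }h\in\R^K .
\end{equation}
An \emph{allocation} is a vector $N\in\R_+^K$. Its mass is $\norm{N}_1$, and $\norm{h}_N^2\triangleq\sum_aN_ah_a^2$. We write $e_a$ for the indicator of arm $a$, and $|q|$, $q_+$, $q_-$ for the coordinatewise absolute value, positive part and negative part of $q\in\R^K$.

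\subsection{Paper Structure}
Section~\ref{sec:general} treats general graphs and Section~\ref{sec:grid} treats grids. Section~\ref{sec:algo} describes and analyzes the strategy.

\section{Sample Complexity}\label{sec:general}

The alternatives to recommending arm $o$ form the set $\cA_R(o)\triangleq\{\lambda\in\cM_R:\lambda_a\ge\lambda_o+\eps\text{ for some }a\ne o\}$. The characteristic time is given by
\[
T_R^*(\mu)^{-1}\triangleq\max_{o}\ \sup_{\omega}\ \inf_{\lambda\in\cA_R(o)}\tfrac12\norm{\lambda-\mu}_\omega^2 ,
\]
where $\omega$ ranges over probability vectors. Say that $N$ \emph{certifies} $o$ if $\norm{\lambda-\mu}_N^2\ge2$ for all $\lambda\in\cA_R(o)$. By homogeneity, $T_R^*(\mu)$ is the infimum of the masses of certifying allocations. If $\eps=0$, only $a^*$ can be certified and we recover the definition of \cite{KG20}. The link with strategies is the following standard inequality, in which $\mathrm{kl}$ is the binary relative entropy.

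\begin{proposition}[{\cite[Lemma 1]{KCG16}}]\label{prop:change}
Let $N_a(\tau)$ be the number of pulls of arm $a$ before stopping. For all signals $\mu,\lambda$ and every event $E$ determined at time $\tau$,
\[
\sum_a\E_\mu[N_a(\tau)]\frac{(\mu_a-\lambda_a)^2}{2}\ge\mathrm{kl}\big(\P_\mu(E),\P_\lambda(E)\big).
\]
\end{proposition}

Our formula involves two functions. The first is the \emph{unused budget at precision} $\rho>0$,
\[
\sigma(\rho)\triangleq R-\min\{S(v):\norm{v-\mu}_\infty\le\rho\}.
\]
The minimization is a double obstacle problem; on a path it is the taut string problem \cite{DK01}. For the second function, call a set $P$ of arms \emph{$\sigma$-separated} if $a^*\in P$ and $\sigma\,r(a,b)\ge\max(\Delta_a,\Delta_b)^2$ for all distinct $a,b\in P$, and let
\[
H(\sigma)\triangleq\max\Big\{\sum_{a\in P\setminus\{a^*\}}\Delta_a^{-2}:\ P\text{ is $\sigma$-separated}\Big\}.
\]
For large $\sigma$ this is the usual sum of inverse squared gaps. Packings adapted to the gaps come from Lipschitz bandits \cite{KSU08}, and covers in the resistance metric were used for graph prediction in \cite{Herbster08}.

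\begin{theorem}\label{thm:general}
Let $\Gamma(\kappa)\triangleq\inf_{\rho>0}\max\{\rho^{-2},\,H(\kappa\,\sigma(\rho))\}$. For every connected weighted graph, every $\eps\ge0$ and every $R\ge S(\mu)$,
\[
\tfrac1{80}\,\Gamma(1/32)\ \le\ T_R^*(\mu)\ \le\ 34\,\Gamma(16).
\]
\end{theorem}

\begin{remark}
By convexity, $\sigma(\rho)\le R-S(\mu)+2\rho\norm{\cL\mu}_1$. When $R=S(\mu)$, choosing $\rho$ so that $H(16\sigma(\rho))=0$ gives
\[
T_R^*(\mu)=O\Big(\norm{\cL\mu}_1^2\max_{a\ne a^*}\frac{r(a,a^*)^2}{\Delta_a^4}\Big)
\]
on every graph, with a universal constant. The two sides of Theorem~\ref{thm:general} can be far apart near a jump of $H$. Theorem~\ref{thm:grid} will show that $T_R^*$ itself has such jumps as a function of the slack.
\end{remark}

The proof needs two tools, one for each of the functions $\sigma$ and $H$.

\subsection{Verifying the Budget}
The next lemma shows that a single linear measurement of $\lambda$ controls $S(\lambda-\mu)$. It is a version of the hypercircle inequality of optimal recovery \cite{GW59}, with the measurement supplied by the obstacle problem.

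\begin{lemma}\label{lem:obstacle}
Fix $\rho>0$ and let $\sigma=\sigma(\rho)$. The obstacle problem has a minimizer $v$ such that, with $q=\cL v$:
\begin{enumerate}
\item[(i)] $v_a-v_o\ge\mu_a-\mu_*$ for all arms $a,o$;
\item[(ii)] $2\rho\norm{q}_1\le\sigma$;
\item[(iii)] if $\lambda\in\cM_R$ and $|\ip{q}{\lambda-\mu}|\le\rho\norm q_1$, then $S(\lambda-\mu)\le4\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Truncating a minimizer from above at $\mu_*-\rho$ preserves feasibility and does not increase $S$. So we may assume that $\mu_a-\rho\le v_a\le\mu_*-\rho$ for all $a$, which gives (i). The gradient of $S$ at $v$ is $2q$. Optimality thus forces $v_a=\mu_a-\rho$ if $q_a>0$ and $v_a=\mu_a+\rho$ if $q_a<0$, so that $\ip{q}{\mu-v}=\rho\norm q_1$. For $\lambda\in\cM_R$ we deduce
\[
\sigma\ge S(\lambda)-S(v)=S(\lambda-v)+2\ip{q}{\lambda-\mu}+2\rho\norm q_1 .
\]
The choice $\lambda=\mu$ gives (ii) and $S(\mu-v)\le\sigma$. Under the hypothesis of (iii) we also have $S(\lambda-v)\le\sigma$, and the triangle inequality for $\sqrt S$ concludes.
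\end{proof}

\subsection{A Partition of Unity}
For the lower bound we need many bumps that have little overlap and small smoothness cost. The following weighted form of Foster's theorem provides them at all scales of gaps simultaneously.

\begin{lemma}\label{lem:partition}
Let $P$ be $\sigma$-separated. There are nonnegative vectors $(\varphi_a)_{a\in P}$ with $\varphi_a(a)=1$ and $\sum_{a\in P}\varphi_a\equiv1$ such that, for every $a_0\in P$,
\[
\sum_{a\in P}S(\varphi_a)\le2\sigma\sum_{a\in P\setminus\{a_0\}}\Delta_a^{-2}.
\]
\end{lemma}
\begin{proof}
Let $\varphi_a$ equal $e_a$ on $P$ and satisfy $\cL\varphi_a=0$ outside $P$. By the maximum principle, these vectors are nonnegative and sum to one. For distinct $a,b\in P$, put $c_{a,b}=-\ip{\varphi_a}{\cL\varphi_b}=\sum_xw_{a,x}\varphi_b(x)\ge0$. The matrix $(\ip{\varphi_a}{\cL\varphi_b})_{a,b\in P}$ has zero row sums, so it is the Laplacian of the network $(P,c)$. Its trace is $\sum_aS(\varphi_a)=2\sum_{\{a,b\}}c_{a,b}$. Since harmonic extension minimizes $S$, definition \eqref{eq:res} shows that this network is connected and has effective resistances $r(a,b)$.

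Draw a spanning tree $\mathcal T$ of $(P,c)$ with probability proportional to the product of its weights. Kirchhoff's formula \cite[Chapter 4]{LP16} states that $\P(\{a,b\}\in\mathcal T)=c_{a,b}\,r(a,b)$. Hence
\[
\sum_{\{a,b\}}c_{a,b}=\E\sum_{\{a,b\}\in\mathcal T}\frac1{r(a,b)} .
\]
Root $\mathcal T$ at $a_0$. By separation, the edge joining $a\ne a_0$ to its parent contributes at most $\sigma\Delta_a^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\paragraph{Upper bound.} Fix $\rho$, and take $\sigma$ and $q$ from Lemma~\ref{lem:obstacle}. Scan the arms by increasing gap, starting with $a^*$, and keep $a$ if $16\sigma\,r(a,b)\ge\Delta_a^2$ for every $b$ already kept. The resulting set $P$ is $16\sigma$-separated. For each $a\neq a^*$ there is $b\in P$, possibly $a$ itself, with $\Delta_b\le\Delta_a$ and $16\sigma\,r(a,b)<\Delta_a^2$. Consider
\[
N=\frac{2}{\rho^2}\frac{|q|}{\norm q_1}+\sum_{b\in P\setminus\{a^*\}}\frac{16}{\Delta_b^2}\,(e_b+e_{a^*}),
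\]
where the first term is omitted if $q=0$. Its mass is at most $2\rho^{-2}+32H(16\sigma)$.

Let $\mu+h\in\cM_R$ with $\norm h_N^2<2$. The Cauchy--Schwarz inequality gives $|\ip qh|\le\rho\norm q_1$, so $S(h)\le4\sigma$ by (iii). For $a$ and $b$ as above, \eqref{eq:res} yields $h_a-h_b<\Delta_a/2$. If $b\ne a^*$, we also have $(h_b-h_{a^*})^2\le2(h_b^2+h_{a^*}^2)\le\Delta_b^2/4$. Thus $h_a-h_{a^*}<\Delta_a$ for all $a\ne a^*$, which means that $\mu+h\notin\cA_R(a^*)$. So $N$ certifies $a^*$.

\paragraph{Lower bound.} Let $N$ certify an arm $o$ and have mass at most $T$, where $T>0$. Apply Lemma~\ref{lem:obstacle} with $\rho^{-2}=2T$, so that $\norm{v-\mu}_N\le1/\sqrt2$. It suffices to prove that $H(\sigma/32)\le80T$.

Let $P$ be $(\sigma/32)$-separated with at least two elements, which forces $\sigma>0$. Take the vectors of Lemma~\ref{lem:partition}, let $a_0$ maximize $\varphi_a(o)$ over $a\in P$, and set $Q=P\setminus\{a_0\}$ and $W=\sum_{a\in Q}\Delta_a^{-2}$. If $o\in P$, and in particular if $\eps=0$, then $a_0=o$. So every $a\in Q$ satisfies $a\ne o$, $\Delta_a>0$ and $\varphi_a(o)\le1/2$. As $a^*$ has the smallest gap, $W\ge\sum_{a\in P\setminus\{a^*\}}\Delta_a^{-2}$.

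For $a\in Q$, let $\lambda=v+2\Delta_a\varphi_a$. By (i), $\lambda_a-\lambda_o\ge\mu_a-\mu_*+\Delta_a=\eps$. Moreover
\[
S(\lambda)\le R-\sigma+4\Delta_a^2S(\varphi_a)+4\Delta_a\ip{|q|}{\varphi_a}.
\]
We divide $Q$ into three groups and bound their contributions to $W$.
\begin{itemize}
\item Arms with $4\Delta_a^2S(\varphi_a)>\sigma/2$ contribute at most $8\sigma^{-1}\sum_aS(\varphi_a)\le W/2$, by Lemma~\ref{lem:partition}.
\item Arms with $4\Delta_a\ip{|q|}{\varphi_a}>\sigma/2$ satisfy $\sum\Delta_a^{-1}\le8\norm q_1/\sigma\le4/\rho$, by (ii). They contribute at most $16\rho^{-2}=32T$.
\item For the other arms, $\lambda\in\cA_R(o)$, so $\sqrt2\le1/\sqrt2+2\Delta_a\norm{\varphi_a}_N$. They contribute at most $8\sum_a\norm{\varphi_a}_N^2\le8T$.
\end{itemize}
Therefore $W\le W/2+40T$, that is, $W\le80T$. \qed

\section{Value of a Tight Constraint on Grids}\label{sec:grid}

From now on the graph is the periodic grid $(\mathbb Z/n\mathbb Z)^d$ with unit weights, so that $K=n^d$. We fix $d\ge2$, a number $\Delta>0$ and a nonconstant $C^\infty$ function $f$ on $(\R/\mathbb Z)^d$, and we let $n\to\infty$. We treat two models together:
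\begin{itemize}
\item in the \emph{smooth model}, $\mu_x=f(x/n)$ and $\eps=\Delta$;
\item in the \emph{peaked model}, one maximal coordinate of this vector is raised by $\Delta$, and $\eps=0$.
\end{itemize}
In both, $\Delta_a=\Delta+\max_xf(x/n)-f(a/n)$ for $a\ne a^*$. Write $\nabla^2f$ for the Laplacian of $f$, and define
\[
V\triangleq\int|\nabla^2f|,\qquad B\triangleq\norm{\cL\mu}_1,\qquad
g\triangleq\begin{cases}\dfrac{\log K}{4\pi}&\text{if }d=2,\\[2mm] \displaystyle\int_{[0,1]^d}\frac{dy}{4\sum_j\sin^2(\pi y_j)}&\text{if }d\ge3,\end{cases}\qquad \Lambda\triangleq g\,n^{d-2}.
\]
Taylor's formula gives $B\sim Vn^{d-2}$, except in the peaked model with $d=2$, where $B\to V+8\Delta$. In all cases $gB\asymp\Lambda\to\infty$. We will see that the cheapest localized bump of height $\Delta$ has smoothness about $\Delta^2/g$, so we measure the slack in this unit.

\begin{theorem}\label{thm:grid}
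In either model, let $R=S(\mu)+\theta\Delta^2/g$ for a fixed $\theta\ge0$.
\begin{enumerate}
\item[(a)] If $d\in\{2,3\}$ and $\theta<1$, then
\[
T_R^*(\mu)\sim\frac{8\,g^2\,\norm{\cL\mu}_1^2}{(1-\theta)^2\,\Delta^4}.
\]
In the smooth model, any optimal proportions, viewed as measures on the points $x/n$, converge weakly to the distribution with density $|\nabla^2f|/V$.
\item[(b)] If $d=2$ and $\theta>1$, then $T_R^*(\mu)=K^{1-1/\theta+o(1)}$.
\item[(c)] If $d=3$ and $\theta>1$, or if $d\ge4$, then $T_R^*(\mu)\asymp K$. The same holds for all $d\ge2$ if instead $R=(1+c)S(\mu)$ for a fixed $c>0$.
\item[(d)] If $d\ge5$, then $T_R^*(\mu)\sim T_\infty^*(\mu)$.
\end{enumerate}
In the smooth model, the lower bounds in (a), (b) and (c) also hold for $\E_\mu[\tau]/\log(1/\delta)$, uniformly over $\delta\in(0,1/2]$ and over all $\delta$-correct strategies.
\end{theorem}

\begin{remark}
The limiting allocation in (a) is the same for $f$ and $-f$. The optimal learner spends as much effort on a deep valley as on a peak of the same shape, because both consume the same budget. We do not treat the critical value $\theta=1$ for $d\le 3$, and we do not compute the leading constant for $d=4$.
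\end{remark}

The alternatives are built as in Section~\ref{sec:general}: we flatten the signal slightly, and spend the budget so released on a bump. To obtain exact constants, we take the bumps from the Green function.

\subsection{Green Function Estimates}
The eigenvectors of $\cL$ are the characters $\chi_k(x)=e^{2\pi i\,k\cdot x/n}$, indexed by the integer vectors $k\in(-n/2,n/2]^d$. With $|k|$ the Euclidean norm, the eigenvalues satisfy
\begin{equation}\label{eq:eigen}
16|k|^2/n^2\ \le\ \ell_k=4\sum_j\sin^2(\pi k_j/n)\ \le\ 4\pi^2|k|^2/n^2 .
\end{equation}
For $m>0$, the matrix $(\cL+mI)^{-1}$ is positive definite, with nonnegative entries, row sums $1/m$ and constant diagonal $g_m\triangleq K^{-1}\sum_k(\ell_k+m)^{-1}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:point}
h_a^2\le g_m\big(S(h)+m\norm h_2^2\big)\qquad\text{for all }h\text{ and }a.
\end{equation}
The bumps $\phi_a\triangleq(\cL+mI)^{-1}e_a/g_m$ satisfy
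\begin{equation}\label{eq:bump}
0\le\phi_a\le\phi_a(a)=1,\qquad S(\phi_a)\le\frac1{g_m},\qquad\frac1K\sum_a\phi_a\equiv\zeta_m\triangleq\frac1{Km\,g_m}.
\end{equation}

\begin{lemma}\label{lem:green}
Let $n^{-2}\le m\le1$. If $d=2$, then $g_m=\frac1{4\pi}\log\frac1m+O(1)$. If $d\ge3$, then $g_m\to g$ as $m\to0$. Both statements are uniform in $n\ge m^{-1/2}$.
\end{lemma}
\begin{proof}
Let $d=2$. Since $\ell_k=4\pi^2|k|^2/n^2+O(|k|^4/n^4)$, replacing $\ell_k$ by its leading term changes each $(\ell_k+m)^{-1}$ by $O(1)$. Comparison with an integral then gives
\[
g_m=\sum_k\frac1{mn^2+4\pi^2|k|^2}+O(1)=\int_0^n\frac{2\pi t\,dt}{mn^2+4\pi^2t^2}+O(1)=\frac1{4\pi}\log\frac1m+O(1).
\]
Let $d\ge3$ and $\eta>0$. By \eqref{eq:eigen}, the terms with $|k|\le\eta n$ contribute $O(n^{2-d}+\eta^{d-2})$ to $g_m$. The others form a Riemann sum, which converges to the corresponding part of the integral $g$. It remains to let $\eta\to0$.
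\end{proof}

\subsection{Excluding and Hiding a Bump}

\begin{lemma}\label{lem:exclude}
Let $\rho,M,m>0$ satisfy $M^{-1/2}+\sqrt{g_m\,(R-S(\mu)+2\rho B+mK/M)}<\Delta$. Then $T_R^*(\mu)\le2\rho^{-2}+4M$.
\end{lemma}
\begin{proof}
Let $N=2\rho^{-2}|\cL\mu|/B+2Me_{a^*}+(2M/K)\mathbf 1$, and let $\mu+h\in\cM_R$ with $\norm h_N^2<2$. Then $|\ip{\cL\mu}h|\le\rho B$, $|h_{a^*}|\le M^{-1/2}$ and $\norm h_2^2\le K/M$. Expanding $S(\mu+h)\le R$ gives $S(h)\le R-S(\mu)+2\rho B$. By \eqref{eq:point}, $h_a-h_{a^*}<\Delta\le\Delta_a$ for all $a\ne a^*$, so $N$ certifies $a^*$.
\end{proof}

Call a sequence of vectors $\psi$, indexed by $n$, \emph{regular} if $\norm\psi_\infty\le1$ and $\norm{\cL\psi}_1=O(B)$. The restriction to the grid of a fixed smooth function with values in $[-1,1]$ is regular. For every $\gamma<1$, there is a regular $\psi$ such that, for large $n$,
\begin{equation}\label{eq:direction}
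\ip{\cL\mu}\psi\ge\gamma B .
\end{equation}
Indeed, take a smooth $L^1$-approximation of $-\mathrm{sign}(\nabla^2f)$ with values in $[-1,1]$. In the peaked model, also reset $\psi$ to $1$ at $a^*$ and to $-1$ at its neighbours, which changes $\norm{\cL\psi}_1$ by $O(1)$.

To handle both kinds of lower bound at once, call $N$ \emph{admissible} if it certifies some arm or if, in the smooth model, $N_a=\E_\mu[N_a(\tau)]/\log(1/\delta)$ for a $\delta$-correct strategy with $\delta\le1/2$ and $\E_\mu[\tau]<\infty$.

\begin{lemma}\label{lem:hide}
Fix $\eta\in(0,1)$. Let $\psi$ be regular, let $0\le\rho=O(1/\Lambda)$, and let $m\in[n^{-2},1]$ satisfy $\zeta_m=o(1/\Lambda)$. Suppose that, for large $n$,
\begin{equation}\label{eq:budget}
R-S(\mu)+2\rho\ip{\cL\mu}\psi\ge(1+\eta)\Delta^2/g_m .
\end{equation}
Then, uniformly over admissible $N$,
\[
\rho\norm\psi_N+O\big(\sqrt{\zeta_m\norm N_1}\big)\ge\sqrt2-o(1).
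\]
\end{lemma}
\begin{proof}
Let $v=\mu-\rho\psi$. Then $\norm{\cL v}_1=O(B)$ and $\rho^2S(\psi)\le\rho^2\norm{\cL\psi}_1=o(1/g)$. Let $p$ be the law of the recommended arm under $\mu$, or the point mass at the certified arm. By continuity of $f$, the set $U=\{a\ne a^*:\Delta_a\le(1+\eta/6)\Delta\}$ has $\Omega(K)$ elements. By \eqref{eq:bump}, for any $z\in\R_+^K$ the average of $\ip z{\phi_a}$ over $a\in U$ is $O(\zeta_m\norm z_1)$. Markov's inequality therefore provides one $a\in U$ such that
\[
\ip N{\phi_a}=O(\zeta_m\norm N_1),\qquad\ip{|\cL v|}{\phi_a}=O(\zeta_mB)=o(1/g),\qquad\ip p{\phi_a}=O(\zeta_m).
\]
Put $\Delta'=(1+\eta/3)\Delta$ and $\lambda=v+\Delta'\phi_a$. We have
\[
S(\lambda)\le S(\mu)-2\rho\ip{\cL\mu}\psi+\Delta'^2/g_m+o(1/g).
\]
Since $g_m=O(g)$ and $\Delta'^2<(1+\eta)\Delta^2$, condition \eqref{eq:budget} shows that $\lambda\in\cM_R$ for large $n$. For any arm $x$,
\[
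\lambda_a-\lambda_x\ge\eps-\Delta_a-2\rho+\Delta'-\Delta'\phi_a(x)\ge\eps+\eta\Delta/6-2\rho-\Delta'\phi_a(x).
\]
As $\rho\to0$, the arms that are wrong for $\lambda$ have $p$-measure $1-O(\zeta_m)$, again by Markov's inequality.

If $N$ certifies an arm, that arm is thus wrong for $\lambda$ when $n$ is large, and $\norm{\lambda-\mu}_N^2\ge2$. If $N$ comes from a strategy, apply Proposition~\ref{prop:change} to the event that the recommendation is wrong for $\lambda$. Its probability is $1-o(1)$ under $\mu$ and at most $\delta$ under $\lambda$. The inequality $\mathrm{kl}(x,y)\ge x\log(1/y)+x\log x+(1-x)\log(1-x)$ gives $\norm{\lambda-\mu}_N^2\ge2-o(1)$. In both cases we conclude with $\norm{\lambda-\mu}_N\le\rho\norm\psi_N+\Delta'\ip N{\phi_a}^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}
We prove the lower bounds of (a), (b) and (c) for all admissible allocations, which also gives the last assertion.

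\paragraph{Part (a).} Let $\rho_0\triangleq(1-\theta)\Delta^2/(2gB)\asymp1/\Lambda$. The claimed equivalent is $2\rho_0^{-2}$.

Fix $\eta\in(0,1)$ and apply Lemma~\ref{lem:exclude} with $\rho=(1-\eta)\rho_0$, $M=\Lambda^{3/2}$ and $m=n^{-2}$. Here $g_m\sim g$ and $g\,mK/M=\Lambda^{-1/2}$. The left side of the hypothesis tends to $\Delta\sqrt{1-\eta(1-\theta)}<\Delta$, and $M=o(\rho_0^{-2})$. Letting $\eta\to0$ gives the upper bound.

For the lower bound, we may restrict attention to admissible $N$ of mass at most $3\rho_0^{-2}$. Take $m=\Lambda^{5/2}/K$. For $d\in\{2,3\}$, Lemma~\ref{lem:green} gives $g_m\sim g$, so $\zeta_m=O(\Lambda^{-5/2})$ and $\zeta_m\norm N_1\to0$. If a regular $\psi$ satisfies \eqref{eq:direction} for some fixed $\gamma>0$, then $\rho=(1-\theta+2\eta)\Delta^2/(2\gamma gB)$ satisfies \eqref{eq:budget}. Applying Lemma~\ref{lem:hide} and letting $\eta\to0$, we obtain
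\begin{equation}\label{eq:test}
\norm\psi_N^2\ge(\gamma^2-o(1))\,2\rho_0^{-2}.
\end{equation}
Since $\norm\psi_N^2\le\norm N_1$ and $\gamma$ can be taken arbitrarily close to $1$, the lower bound follows.

In the smooth model, let $N$ be admissible with mass $\sim2\rho_0^{-2}$, and let $\omega$ be a weak limit point of $N/\norm N_1$. Applying \eqref{eq:test} to a suitable multiple of a smooth function $F$ gives
\[
\Big(\int F\,\nabla^2f\Big)^2\le V^2\int F^2\,d\omega .
\]
By the Riesz representation theorem, $\nabla^2f\,dx=y\,d\omega$ for a function $y$ with $\norm y_{L^2(\omega)}\le V$. Comparing total variations gives $\norm y_{L^1(\omega)}=V$. Hence $|y|=V$ holds $\omega$-almost everywhere, and $d\omega=|\nabla^2f|\,dx/V$.

\paragraph{Part (b).} Take $m=K^{-\alpha}$ with $\alpha\in(0,1)$, so that $g_m\sim\alpha g$. If $\alpha\theta<1$, Lemma~\ref{lem:exclude} applies with $\rho=g^{-2}$ and $M=g^2K^{1-\alpha}$, and gives $T_R^*(\mu)\le K^{1-\alpha+o(1)}$. If $\alpha\theta>1$, condition \eqref{eq:budget} holds with $\rho=0$ and small $\eta$, and Lemma~\ref{lem:hide} gives $\norm N_1=\Omega(1/\zeta_m)=\Omega(K^{1-\alpha})$.

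\paragraph{Part (c).} The allocation $N\equiv4/\Delta^2$ certifies $a^*$ for every $R$. For the lower bound, take $m$ to be a small constant, so that $\zeta_m\asymp1/K=o(1/\Lambda)$. Lemma~\ref{lem:hide} gives $\norm N_1=\Omega(K)$ as soon as \eqref{eq:budget} holds with $\rho=O(K^{-1/2})$ and $\rho=O(1/\Lambda)$.

If $d=3$ and $\theta>1$, it holds with $\rho=0$ and small $\eta$, because $g_m$ is close to $g$. If $R=(1+c)S(\mu)$, it again holds with $\rho=0$: the slack has order $n^{d-2}$, and for $d=2$ a small $m$ makes $g_m$ as large as needed. If $d\ge4$, take $\psi$ satisfying \eqref{eq:direction} with $\gamma=1/2$, and $\rho=C/B$ for a large constant $C$. Then $\rho\asymp n^{2-d}\le K^{-1/2}$.

\paragraph{Part (d).} Keep the last choice of $\psi$ and $\rho$. Now $\rho=o(K^{-1/2})$, and $v=\mu-\rho\psi$ satisfies $S(v)\le S(\mu)-C+o(1)$. Let $N$ certify an arm $o$ and have mass $O(K)$. For $a\notin\{o,a^*\}$, the vector $\lambda=v+(\Delta_a+2\rho)e_a$ satisfies $\lambda_a-\lambda_o\ge\eps$. Once $\rho\le1$, the difference $S(\lambda)-S(v)$ is bounded in terms of $f$, $d$ and $\Delta$ only. So $\lambda\in\cA_R(o)$ if $C$ is large, and
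\[
(\Delta_a+2\rho)\sqrt{N_a}\ge\sqrt2-\rho\norm N_1^{1/2}=\sqrt2-o(1).
\]
Thus $T_R^*(\mu)\ge(2-o(1))\sum_{a\ne a^*}\Delta_a^{-2}$. Conversely, take $N_{a^*}=2\sqrt K$ and $N_a=2(\Delta_a-K^{-1/4})^{-2}$ for $a\ne a^*$. Then $\norm h_N^2<2$ implies $h_a-h_{a^*}<\Delta_a$ for all $a\ne a^*$. Hence $T_R^*(\mu)\le T_\infty^*(\mu)\le(2+o(1))\sum_{a\ne a^*}\Delta_a^{-2}$. \qed

\section{An Optimal Algorithm at Fixed Risk}\label{sec:algo}

Let $d\in\{2,3\}$ and $\eps>0$. To reach the bound of Theorem~\ref{thm:grid}(a) at a fixed risk, a strategy must leave almost all arms unpulled, which excludes the initialization of Track-and-Stop. Its stopping rule must also use $R$, since a rule that remains correct without the constraint is subject to the lower bound of part (c). We follow the scheme of Karnin \cite{Karnin16}, in which a cheap guess is followed by a rigorous verification. Here the guess is the whole signal, and we verify that it accounts for nearly all of $R$.

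The strategy, called \texttt{FitAndVerify}, receives $n,d,R,\eps,\delta$ and a tuning parameter $\theta\in[0,1)$. One takes $\theta=0$ when $R$ is believed to be exact. Let $\bar g\triangleq K^{-1}\sum_{k\ne0}\ell_k^{-1}$. By \eqref{eq:eigen}, $\bar g-g_{n^{-2}}=O(n^{2-d})$, so $\bar g\sim g$. Writing $\bar h$ for the average of $h$, expansion in the eigenbasis gives
\begin{equation}\label{eq:poincare}
\norm{h-\bar h}_\infty^2\le\bar g\,S(h),\qquad\norm{h-\bar h}_2^2\le n^2S(h)/16 .
\end{equation}
Set
\[
\eta=\frac1{\log\Lambda},\qquad\sigma_*=\frac{(1-\eta)^2\eps^2}{\bar g},\qquad\delta_j=\delta(1-\eta)\eta^{j-1},\qquad\beta_j=\log\frac1{\delta_j}.
\]
By \emph{uniform sampling at risk $\delta'$} we mean pulling each arm $\lceil8\eps^{-2}\log(2K/\delta')\rceil$ times and recommending the empirical best arm. This is $\delta'$-correct by a union bound. Unless $0<\eta<1$ and $\Lambda\eta^2\eps^2\ge8(2+\eps^2)$, which hold for large $n$, the strategy is uniform sampling at risk $\delta$. Otherwise it runs epochs $j=1,\dots,K$ on fresh samples, each consisting of three steps.

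\paragraph{Step 1: fit.} Pull $M=\lceil\Lambda^{3/2}\rceil$ independent uniform arms $A_i$, with rewards $Y_i$. Let $\hat c_k=M^{-1}\sum_iY_i\overline{\chi_k(A_i)}$ if $|k|\le\Lambda^{1/30}$, and $\hat c_k=0$ otherwise. Form the real vector $u=\sum_k\hat c_k\chi_k$, let $\hat a$ maximize $u$, and set
\[
q=\cL u,\qquad\hat B=\norm q_1,\qquad\rho=\frac{(1-\theta)\eps^2}{2g\hat B}.
\]
The step succeeds if $q\ne0$ and
\begin{equation}\label{eq:checks}
\rho\,n^2\norm q_\infty\le8\eta,\qquad4\rho\sqrt{\bar g}\,\big(\sqrt R+\sqrt{S(u)}\big)\le1 .
\end{equation}

\paragraph{Step 2: budget test.} The entries of $q$ sum to zero, so $2q_+/\hat B$ and $2q_-/\hat B$ are probability vectors. In each round, draw arms $A^+$ and $A^-$ independently from them, observe rewards $Y^+$ and $Y^-$, and compute
\[
Z=(Y^+-u_{A^+})-(Y^--u_{A^-})+\frac{(1-\eta)\sigma_*-R+S(u)}{\hat B},\qquad X=\rho Z-\rho^2 .
\]
The step succeeds as soon as the running sum of the $X$'s reaches $\beta_j$. It fails if this has not happened after $t_j=\lceil\Lambda^2\beta_j/\eta\rceil$ rounds.

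\paragraph{Step 3: value test.} In each of $\lceil\Lambda\beta_j\rceil$ rounds, pull $\hat a$ and a uniform arm $A$, with rewards $Y$ and $Y'$. The step succeeds if the average of $(Y-u_{\hat a})-(Y'-u_A)$ is at least $-\eta\eps/2$.

\paragraph{Stopping rule.} An epoch ends at its first failed step. If all three steps succeed, the strategy stops and recommends $\hat a$. After $K$ failed epochs, it runs uniform sampling at risk $\delta\eta^K$.

\begin{theorem}\label{thm:algo}
\texttt{FitAndVerify} is $\delta$-correct on $\cM_R$, for every $R$ and every $\theta\in[0,1)$. In the smooth model with $R=S(\mu)+\theta\eps^2/g$, it satisfies
\[
\E_\mu[\tau]\sim T_R^*(\mu)\log(1/\delta)\qquad\text{as }n\to\infty,\text{ uniformly in }\delta\in(0,1/2],
\]
and no $\delta$-correct strategy does better to first order.
\end{theorem}

For example, on the two-dimensional grid with $R=S(\mu)$, the optimal expected number of samples is
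\[
(1+o(1))\,\frac{V^2}{2\pi^2\eps^4}\,\log^2K\,\log\frac1\delta ,
\]
whereas every $\delta$-correct strategy needs $\Omega(K\log(1/\delta))$ samples when $R=1.01\,S(\mu)$. The parameters above were chosen to keep the proof short, and are not tuned for small grids.

\begin{proof}
\emph{Correctness.} Let the true signal be any $\lambda\in\cM_R$. Condition on a successful Step 1 in epoch $j$, and put $h=\lambda-u$. Up to an additive constant, $Z$ is the sum of $D=h_{A^+}-h_{A^-}$ and an independent centred Gaussian variable of variance $2$. We have $\E D=2\ip qh/\hat B$ and $S(\lambda)=S(u)+2\ip qh+S(h)$, so
\begin{equation}\label{eq:drift}
\E Z=\frac{(1-\eta)\sigma_*-(R-S(\lambda))-S(h)}{\hat B}.
\end{equation}

Suppose first that $S(h)>\sigma_*$. Then $\E Z\le-\eta S(h)/\hat B$. By \eqref{eq:poincare} and \eqref{eq:checks},
\[
\rho\,|D-\E D|\le4\rho\sqrt{\bar gS(h)}\le1,\qquad
\rho^2\,\mathrm{Var}(D)\le\rho^2\,\frac{2\norm q_\infty}{\hat B}\,\norm{h-\bar h}_2^2\le\frac{\rho\,\eta S(h)}{\hat B}.
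\]
Since $e^x\le1+x+x^2$ for $x\le1$, we obtain $\E e^X\le\exp(\rho\,\E Z+\rho^2\,\mathrm{Var}(D))\le1$. By the maximal inequality for nonnegative supermartingales, Step 2 succeeds with probability at most $e^{-\beta_j}=\delta_j$.

Suppose next that $S(h)\le\sigma_*$ and that $\hat a$ is wrong. Then $\norm{h-\bar h}_\infty\le(1-\eta)\eps$. As $\hat a$ maximizes $u$, some arm $a$ satisfies $h_a-h_{\hat a}\ge\lambda_a-\lambda_{\hat a}>\eps$, and so $h_{\hat a}-\bar h<-\eta\eps$. The terms averaged in Step 3 have mean $h_{\hat a}-\bar h$ and are sub-Gaussian with variance factor $2+\eps^2$. That step thus succeeds with probability at most
\[
\exp\Big(-\frac{\Lambda\beta_j\eta^2\eps^2}{8(2+\eps^2)}\Big)\le\delta_j .
\]
In either case, epoch $j$ returns a wrong arm with probability at most $\delta_j$. The total risk is at most $\sum_{j\le K}\delta_j+\delta\eta^K=\delta$.

\smallskip
\emph{Accuracy of the fit.} Now let the signal be $\mu_x=f(x/n)$, and write $\mu=\sum_kc_k\chi_k$. All estimates below are uniform in $j$ and $\delta$. For each integer $p\ge1$ we have $\ell_k^p|c_k|\le\norm{\cL^p\mu}_\infty=O(n^{-2p})$, so $|c_k|=O(|k|^{-2p})$ for $k\neq0$. For $|k|\le\Lambda^{1/30}$, the estimate $\hat c_k$ is unbiased with variance $O(1/M)$. Since $d\le3$, the error $\xi=\sum_k(1+|k|^2)|\hat c_k-c_k|$ satisfies
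\[
\E\xi=O(\Lambda^{5/30}M^{-1/2})=O(\Lambda^{-7/12}).
\]
Call the fit \emph{good} if $\xi\le\eta\Lambda^{-1/2}$. By Markov's inequality, it is good with probability $1-o(\eta)$. For a good fit, $h=\mu-u$ satisfies
\[
\norm h_\infty\le\xi,\qquad\norm{\cL h}_\infty\le4\pi^2\xi/n^2,\qquad S(h)\le K\norm h_\infty\norm{\cL h}_\infty\le4\pi^2\eta^2/g .
\]
It follows that $\hat B\sim B$, $\rho\sim\rho_0\asymp1/\Lambda$ and $n^2\norm q_\infty=O(1)$, and that $R$ and $S(u)$ are $O(n^{d-2})$. The left sides in \eqref{eq:checks} are therefore $O(\Lambda^{-1})$ and $O(\Lambda^{-1/2})$, and Step 1 succeeds for large $n$.

\smallskip
\emph{Cost of an epoch.} Condition on a good fit. By \eqref{eq:drift}, $\E Z\sim2\rho$. Hence $\E X\sim\rho^2$ and $\E X^4=O(\rho^4)$. Let $t\le t_j$ be the number of rounds of Step 2. By Wald's identity,
\[
\E t\cdot\E X\le\beta_j+\E\max_{i\le t_j}|X_i|\le\beta_j+(t_j\,\E X^4)^{1/4}=(1+o(1))\beta_j ,
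\]
where we used $\beta_j\ge\log2$. Step 2 thus uses at most $(2+o(1))\rho_0^{-2}\beta_j$ pulls in expectation, and fails with probability at most $\E t/t_j=O(\eta)$. The terms of Step 3 have bounded variance and mean at least $-2\xi=-o(\eta)$. By Chebyshev's inequality, that step fails with probability $O(1/(\Lambda\eta^2))=o(\eta)$.

Steps 1 and 3 always use $o(\Lambda^2\beta_j)$ pulls. Fits that are not good add $o(\eta)\,t_j=o(\Lambda^2\beta_j)$ to the expected cost. By Theorem~\ref{thm:grid}(a), epoch $j$, once started, costs at most $(1+o(1))\,T_R^*(\mu)\,\beta_j$ in expectation. It fails with probability at most $C\eta$, for a constant $C$.

\smallskip
\emph{Total cost.} We have $\beta_j=\log(1/\delta)+(j-1)\log(1/\eta)+o(1)$ and $\eta\log(1/\eta)\to0$. Therefore
\[
\sum_{j\ge1}(C\eta)^{j-1}\beta_j=(1+o(1))\log(1/\delta).
\]
The final uniform sampling is reached with probability at most $(C\eta)^K$ and costs $O(K^2\log(1/\eta)\log(1/\delta))$, so its contribution is negligible. This proves the upper bound. The matching lower bound, for all $\delta$-correct strategies, is the last assertion of Theorem~\ref{thm:grid}.
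\end{proof}

\end{document}
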